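# The Least Core from Retrained and Learned Utilities: Optimal Guarantees via Semivalues

Claude

*Autonomous unpublished manuscript*

## Abstract

The least core (LC) pays data owners so that the largest underpayment of any coalition is as small as possible. Existing guarantees for estimating it from sampled or learned utilities protect most coalitions, but may miss the one with the largest complaint. We determine what can be guaranteed to every coalition. For submodular utilities, the optimal approximation factor is exactly $1+1/\sqrt2$. It is attained up to $\varepsilon$ with $O(n/\varepsilon^2)$ non-adaptive retrainings, and any smaller factor requires exponentially many. The allocation is an explicit semivalue selected by the learning curve, and it can also be computed from a utility model that is accurate only on average. We further prove that, on every class of utilities closed under averaging and regrouping of data, reweighted marginal contributions are a minimax-optimal way to use such a model.

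## 1 Introduction

Data valuation divides the performance of a trained model among the owners of its training data. The Shapley value (SV) does this by averaging marginal contributions. The least core does it by minimizing the largest incentive of any coalition to leave. Both depend on exponentially many retrainings. Wang, Yang & Jia (2021) proposed to replace most of these by the predictions of a learned utility model. They also observed that their SV estimates outperformed their LC estimates at data removal, and left the comparison of the two concepts for future work.

Learning is a natural fit for an average. The LC, however, is determined by extreme coalitions, which a learner may never see. We ask how close to the true LC one can get, and by what method. For utilities with diminishing returns we find the exact approximation threshold. For general classes of utilities we identify the form of an optimal method. In both cases the answer is to reweight marginal contributions according to the learning curve, and no linear program is solved.

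## 2 Background and Related Work

A *utility function* on $N=\{1,\dots,n\}$ is a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. One evaluation of $v$ is a *retraining*. Write $\psi(S)=\sum_{i\in S}\psi_i$, and call $\psi\in\mathbb R^n$ *efficient* if $\psi(N)=v(N)$. Define
$$e_v(\psi)=\max_{S\subseteq N}\,[v(S)-\psi(S)],\qquad e^\star(v)=\min_{\psi\text{ efficient}}e_v(\psi)\ge0 .$$
The LC is the set of minimizers. An efficient $\psi$ has *approximation factor* $\lambda$ if $e_v(\psi)\le\lambda e^\star(v)$.

Let $\nabla_i v(R)=v(R\cup\{i\})-v(R\setminus\{i\})$. The utility is *submodular* if each $\nabla_iv(R)$ is nonincreasing in $R$. Data utilities have been observed to be approximately submodular (Wang, Chen & Jia, 2021). Let $R_t$ contain each player independently with probability $t$, and set
$$L(t)=\mathbb E\,v(R_t),\qquad \beta(t)=\mathbb E\,\nabla v(R_t),\qquad \phi_\omega=\int_0^1\beta(t)\,\omega(dt).$$
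We call $L$ the *learning curve*. If $V$ is the multilinear extension of $v$, then $\beta(t)=\nabla V(t\mathbf 1)$, so $\beta(t)(N)=L'(t)$. For a probability measure $\omega$, the vector $\phi_\omega$ is a *semivalue* (Dubey et al., 1981). The uniform measure gives the SV (Owen, 1972). Other choices give Beta Shapley (Kwon & Zou, 2022) and Data Banzhaf (Wang & Jia, 2023).

Balcan et al. (2015), Balkanski et al. (2017) and Yan & Procaccia (2021) compute allocations that satisfy a random coalition with high probability. Wang, Yang & Jia (2021) extend this type of guarantee to predicted utilities. Gemp et al. (2024) and Kera et al. (2026) give iterative solvers. Harris et al. (2026) control the LC of a learned utility through its worst-case error, and show that a small fraction of errors can be very damaging. These results give no constant factor over all coalitions from polynomially many retrainings.

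The closest work is that of Schulz & Uhan (2013), who obtain factor $2$ for submodular utilities, or equivalently for supermodular costs. To our knowledge this is the best previous factor. We compare with it in Appendix A.

## 3 Least Core Estimation via Semivalues

Throughout,
$$p=\tfrac1{\sqrt2},\qquad q=1-p,\qquad \zeta=\sqrt2-1,\qquad \rho=1+\tfrac1{\sqrt2}.$$
These satisfy $q=p\zeta$, $\ p-q=\zeta=p/\rho$, and $2q=1/\rho$.

**A path of semivalues.** For $s\in[\frac16,1]$, let $r_s=1-p\zeta^s\in(q,p]$ and
$$\mu_s(dt)=\left[1+\frac1s\Big(\frac{1-r_s}{1-t}\Big)^{1+1/s}\right]\mathbf 1_{[q,r_s]}(t)\,dt+q\,\frac{s+\zeta^{1+s}}{s+\zeta}\,\delta_q(dt).\tag{1}$$
Let $\omega_s$ be $\mu_s$ normalized to mass one. Write $\omega^*$ for the image of $\omega$ under $t\mapsto1-t$. Define the path
$$\Omega:\quad\delta_0\to\delta_q\to\omega_{1/6}\rightsquigarrow\omega_1\to\omega_1^*\rightsquigarrow\omega_{1/6}^*\to\delta_p\to\delta_1 .$$
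A straight arrow interpolates linearly, and a wavy arrow varies $s$.

**Selecting the efficient point.** For submodular $v$, the start of the path pays $\sum_iv(\{i\})\ge v(N)$ in total. The end pays $\sum_i\nabla_iv(N)\le v(N)$. Some semivalue on the path is therefore efficient. Since $\phi_\omega(N)=\int L'\,d\omega$, its position depends only on the learning curve.

> **Algorithm 1.**
> **Input:** $v(N)$, and estimates $x_\omega$ of $\phi_\omega$ that vary continuously along $\Omega$.
> 1. If $x_\omega(N)=v(N)$ somewhere on $\Omega$, return the first such $x_\omega$.
> 2. Otherwise, let $x=x_{\delta_0}$ if all totals are below $v(N)$, and let $x=x_{\delta_1}$ if all are above. Return $x+\frac{v(N)-x(N)}n\mathbf 1$.

**Learned utilities.** A *model* of $v$ is any utility function $\hat v$ with $\hat v(N)=v(N)$. It need not be submodular. We write $\hat L,\hat\beta,\hat\phi_\omega$ for the quantities computed from it. For a nonempty set $I\subseteq[0,1]$ of sampling rates, define
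$$\operatorname{err}_I(\hat v,v)=\sup_{t\in I}\left(\frac{\mathbb E\,[\hat v(R_t)-v(R_t)]^2}{t(1-t)}\right)^{1/2}.$$
The fraction is a polynomial in $t$, which defines it at $0$ and $1$. Let $I_0=\{0,1\}\cup[q,p]$. If subsets of size $1$ and $n-1$ are retrained rather than predicted, then $\operatorname{err}_{I_0}$ is at most $2.2$ times the largest root-mean-square error over rates in $[q,p]$.

## 4 Theoretical Analysis

**Theorem 1.** *Let $v$ be submodular, and let $\psi$ be the efficient vector returned by Algorithm 1.*

*(a) With $x_\omega=\phi_\omega$, the output is a semivalue and $e_v(\psi)\le\rho\,e^\star(v)$.*

*(b) For $\varepsilon\in(0,1)$, the algorithm can be implemented with $O(n/\varepsilon^2)$ non-adaptive retrainings and polynomially many real operations so that $e_v(\psi)\le(\rho+\varepsilon)\,e^\star(v)$ with probability at least $0.99$.*

*(c) With $x_\omega=\hat\phi_\omega$ for any model $\hat v$,*
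$$e_v(\psi)\le\rho\,e^\star(v)+\sqrt n\,\operatorname{err}_{I_0}(\hat v,v).$$

Each bound covers all $2^n$ coalitions, and (b) has no additive error. In (a) and (b), each payment is an average of that player's marginal contributions. Null players therefore receive zero, and payments are nonnegative when $v$ is monotone.

The factor $\rho$ is optimal among all algorithms.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and let $n$ be even. Suppose a randomized, adaptive algorithm returns an allocation with factor $\rho-\varepsilon$, with probability at least $2/3$, for every monotone submodular $v:2^N\to[0,1]$. Then it needs at least $\frac1{12}e^{\varepsilon^2n/100}$ retrainings.*

The cost thus jumps from linear to exponential at $\rho\approx1.707$.

The optimality of reweighted marginal contributions extends well beyond submodularity. For a map $\pi:[n]\to[n']$, the *regrouping* $v^\pi(T)=v(\pi^{-1}(T))$ is the utility obtained when owner $\pi(i)$ holds data point $i$. Call a class $\mathcal C=(\mathcal C_n)_{n\ge1}$ *closed* if every $\mathcal C_n$ is convex and $\mathcal C$ is preserved by regrouping. The monotone, submodular, supermodular, subadditive, coverage and $[0,1]$-valued utilities form closed classes, as do their intersections.

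Fix $I$ and $\kappa>0$. A *procedure* maps a model $\hat v$ to an efficient vector $\psi$. It may be randomized and computationally unbounded. It *achieves $(\lambda,\alpha)$ on $\mathcal C_n$* if
$$\mathbb E\,e_v(\psi)\le\lambda e^\star(v)+\alpha\quad\text{whenever }v\in\mathcal C_n\text{ and }\operatorname{err}_I(\hat v,v)<\kappa/\sqrt n .$$
A procedure is *curve-weighted* if it returns
$$\psi=x+\frac{\hat v(N)-x(N)}n\mathbf 1,\qquad x=\int\hat\beta(t)\,\Lambda(dt),\tag{2}$$
where the finite signed measure $\Lambda$ is determined by $n$ and $\hat L$. The procedure in Theorem 1(c) is an example.

**Theorem 3.** *Let $\mathcal C$ be closed and let $\lambda,\alpha\ge0$. Suppose that for all sufficiently large $n$ some procedure achieves $(\lambda,\alpha)$ on $\mathcal C_n$. Then for every $n$ a curve-weighted procedure achieves $(\lambda,\alpha)$ on $\mathcal C_n$, with the same $I$ and $\kappa$.*

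A learned utility therefore supports no dimension-free worst-case LC guarantee beyond what its average marginal contributions already give. Nothing is lost in $\lambda$, $\alpha$ or $\kappa$. The theorem proves that optimal weights exist, but it does not bound the cost of finding them for a general class.

## 5 Evaluation on Explicit Games

We use explicit games to compare with two baselines and to test the features of Theorem 1. Unless stated otherwise, $A$ and $B$ are complementary sets of size $k=n/2$.

**Shapley value.** The SV has factor at most $2$ on submodular utilities (Appendix A), and this is tight. Let
$$v(S)=\frac1k\sum_{i\in A}\mathbf 1[S\cap(B\cup\{i\})\ne\emptyset]-\frac1k\sum_{j\in B}\mathbf 1[S\supseteq A\cup\{j\}].$$
This function is submodular, with $v(N)=0$ and $v\le1$, so $e^\star\le1$. The SV pays $A$ a total of $(1-k)/(k+1)$, whereas $v(A)=1$. Its factor is at least $2k/(k+1)$. Adding a multiple of $|S|$ makes $v$ monotone without changing the factor.

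**Solving the linear program on the model.** Let $v(S)=|S|/n$, so that $e^\star(v)=0$. Let $\hat v=v$ except that $\hat v(A)=1$. The model error is at most $2^{-n/2}$. Yet every LC vector of $\hat v$ pays $3/4$ to $A$, and so underpays $B$ by $1/4$. Harris et al. (2026) give a similar example. Theorem 1(c) gives excess at most $\sqrt n\,2^{-n/2}$ here.

**The factor $\sqrt n$ is necessary.** Choose $A$ at random. Let $v(S)=(|S|+\kappa|S\cap A|-\kappa|S\cap B|)/n$ and $\hat v(S)=|S|/n$. Then $e^\star(v)=0$ and $\operatorname{err}_I=\kappa/\sqrt n$. Every procedure underpays $A$ by $\kappa/2$ on average.

**Linearly many retrainings are necessary.** On additive utilities, any finite factor requires recovering all $n$ weights exactly. With fewer than $n$ linear measurements, this succeeds with probability zero for weights drawn from a density.

**Monotonicity alone is insufficient.** Let $A$ be a random set of size $\delta n$. Set $v(S)=1$ if $S\supseteq A$ or $|S|\ge(1-\delta^2)n$, and $v(S)=0$ otherwise. Equal division within $A$ shows that $e^\star\le\delta$. Except with probability $me^{-\delta^3n}$, an algorithm making $m$ queries sees only the size threshold and returns a vector $\psi$ chosen independently of $A$. Excess at most $1/2$ forces $\sum_i(\psi_i)_+\le3/2$ and $\psi(A)\ge1/2$. By Markov's inequality this has probability at most $3\delta$. Hence no constant factor is possible with subexponentially many retrainings.

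## 6 Conclusion

Under diminishing returns, the LC can be approximated to $1+1/\sqrt2$ with linearly many retrainings, and no better with subexponentially many. A semivalue selected by the learning curve attains this factor, while the SV has factor $2$. With a learned utility, rules of this form are minimax optimal on every closed class. Finding the optimal weights for other classes, such as coverage utilities, remains open.

## References

- M.-F. Balcan, A. Procaccia, Y. Zick. Learning cooperative games. *IJCAI*, 2015.
- E. Balkanski, U. Syed, S. Vassilvitskii. Statistical cost sharing. *NeurIPS*, 2017.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.
- P. Dubey, A. Neyman, R. Weber. Value theory without efficiency. *Math. Oper. Res.* 6, 1981.
- U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40, 2011.
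- V. Feldman, J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM J. Comput.* 45, 2016.
- I. Gemp et al. Approximating the core via iterative coalition sampling. *AAMAS*, 2024.
- M. Goemans, J. Vondrák. Covering minimum spanning trees of random subgraphs. *Random Struct. Algorithms* 29, 2006.
- K. Harris, S. Prasad, A. Trockman. In-context credit assignment via the core. arXiv:2605.06920, 2026.
- H. Kera, T. Yamauchi, S. G. Nagarajan. Rethinking least-core computation in contextual-distractor games. arXiv:2610.06087, 2026.
- Y. Kwon, J. Zou. Beta Shapley: a unified and noise-reduced data valuation framework for machine learning. *AISTATS*, 2022.
- G. Owen. Multilinear extensions of games. *Management Sci.* 18, 1972.
- A. Schulz, N. Uhan. Sharing supermodular costs. *Oper. Res.* 58, 2010.
- A. Schulz, N. Uhan. Approximating the least core value and least core of cooperative games with supermodular costs. *Discrete Optim.* 10, 2013.
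- J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42, 2013.
- J. T. Wang, R. Jia. Data Banzhaf: a robust data valuation framework for machine learning. *AISTATS*, 2023.
- T. Wang, S. Chen, R. Jia. One-round active learning. arXiv:2104.11843, 2021.
- T. Wang, Y. Yang, R. Jia. Improving cooperative game theory-based data valuation via data utility learning. arXiv:2107.06336, 2021.
- T. Yan, A. Procaccia. If you like Shapley then you'll love the core. *AAAI*, 2021.

## Appendix A. Comparison with the Factor-2 Approximation

The factor $2$ of Schulz & Uhan (2013) can be seen as follows. For submodular $v$, the vector $x$ of marginal contributions along any permutation is efficient and satisfies $x(T)\le v(T)$ for all $T$. So does any average of such vectors, including the SV. Therefore
$$v(S)-x(S)\le v(S)+v(N\setminus S)-v(N)\le2e^\star .$$
This argument bounds $e^\star$ from below by balancing $S$ against its complement. We instead balance $S$ against a random set tilted away from $S$, in inequality (5) below.

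Approximating the *number* $e^\star$ is a different problem. Schulz & Uhan (2010) show that it is NP-hard within any factor below $17/16$, which by itself says nothing about finding an allocation. In fact the number is harder than the allocation. Replacing $h$ by $|h|$ in Appendix B gives essentially the hard instance of Feige et al. (2011). It has $e^\star\ge(1-\eta)/2$, and it is indistinguishable from a utility with $e^\star=1/4$. So $e^\star$ cannot be estimated within a constant factor below $2$ from subexponentially many retrainings.

## Appendix B. Information-theoretic Result: Proof of Theorem 2

We use the hidden-partition method of Feige et al. (2011) and Vondrák (2013), with a perturbation that is odd in the imbalance.

**Construction.** Let $\eta=\varepsilon/5$, and let $A$ be a uniformly random set of size $n/2$. For $S\subseteq N$, put
$$x=\frac{2|S\cap A|}n,\qquad y=\frac{2|S\setminus A|}n,\qquad t=\frac{x+y}2,\qquad d=x-y .$$
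Define
$$v_0(S)=2t-t^2,\qquad v_A(S)=v_0(S)+h(d),\qquad h(d)=\tfrac14\operatorname{sign}(d)\,(|d|-\eta)_+^2 .$$
As a function of $(x,y)$, $v_A$ has partial derivatives $1-\frac{x+y}2\pm h'(x-y)$. Since $h'$ is $\frac12$-Lipschitz, both are nonincreasing in both variables. Both vanish at $(1,1)$, so they are nonnegative. Hence $v_A$ is monotone and submodular, with $v_A(\emptyset)=0$ and $v_A(N)=1$.

**The optimum.** The allocation $\psi(S)=t+\zeta d/2$ is efficient and nonnegative. Since $|h(d)-d|d|/4|\le\eta/2$,
$$v_A(S)-\psi(S)\le\frac14+\frac\eta2+\Big(\frac{d|d|}4-\frac{\zeta d}2\Big).$$
For $d\le0$, the bracket is at most $\zeta^2/4$. On $[0,1]$ it is convex, with endpoint values $0$ and $(1-2\zeta)/4=\zeta^2/4$. As $(1+\zeta^2)/4=q$,
$$e^\star(v_A)\le q+\frac\eta2=\frac{1+\rho\eta}{2\rho}.$$

**Indistinguishability.** For fixed $S$, Hoeffding's inequality for sampling without replacement gives $\Pr_A[|d|>\eta]\le2e^{-\eta^2n/4}$. Suppose the algorithm makes fewer than $\frac1{12}e^{\eta^2n/4}$ queries. Fix its random bits, and let $\psi^0$ be its output on $v_0$. With probability greater than $5/6$, every query in this run has $|d|\le\eta$. In that case the algorithm also outputs $\psi^0$ on $v_A$.

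If $\psi^0$ is not efficient, this output is a failure. Otherwise, by symmetry between $A$ and its complement, $\psi^0(A)\le1/2$ with probability at least $1/2$. On that event,
$$e_{v_A}(\psi^0)\ge v_A(A)-\frac12=\frac{1+(1-\eta)^2}4\ge\frac{1-\eta}2 .$$
The ratio of this bound to the upper bound on $e^\star(v_A)$ is
$$\rho\,\frac{1-\eta}{1+\rho\eta}\ge\rho-\rho(1+\rho)\eta>\rho-\varepsilon .$$
The algorithm therefore fails with probability greater than $1/2-1/6=1/3$ over $A$ and its random bits. The same then holds for some fixed $A$. ∎

## Appendix C. Proof of Theorem 1

For $c\in[0,1]$, call a probability measure $\omega$ *$c$-good* if, for every submodular $v$ and every $S$,
$$v(S)-\phi_\omega(S)+c\,[\phi_\omega(N)-v(N)]\le\rho\,e^\star(v).$$
When $\phi_\omega$ is efficient, this is the desired bound, whatever $c$ is. We show that every measure on $\Omega$ is $c$-good for some $c$.

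Subtracting an additive function from $v$ changes neither side of the inequality. In C.1 and C.2 we therefore assume $v(N)=0$.

### C.1 Three inequalities

Fix $S$ and $c$. Put $a(t)=\beta(t)(S)$ and
$$w(t)=v(S)-a(t)+cL'(t).$$
The inequality defining goodness reads $\int w\,d\omega\le\rho e^\star$.

**Lemma 4.** *The following hold:*
$$w(t)\le\frac{L(t)}{1-t}+cL'(t)\qquad(0\le t<1),\tag{3}$$
$$w(t)\le\Big(\frac{1-c}{1-t}+\frac ct\Big)L(t)\qquad(0<t<1),\tag{4}$$
$$\int_q^rw(t)\,dt+cL(q)+(1-c)L(r)\le(1+r-q)\,e^\star\qquad(q\le r\le1).\tag{5}$$

*Proof.* Let $F(x,y)=V(x\mathbf 1_S+y\mathbf 1_{N\setminus S})$. All second partial derivatives of $V$ are nonpositive by submodularity, so $F_{xx},F_{xy},F_{yy}\le0$. Also $F(0,0)=F(1,1)=0$ and $F(1,0)=v(S)$. On the diagonal, $F=L$, $F_x=a$ and $F_y=L'-a$.

The first step follows the local-search analysis of Feige et al. (2011). Concavity in each variable gives
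$$(1-t)v(S)\le F(1,t)\le L(t)+(1-t)a(t),$$
$$t\,v(S)\le F(t,0)\le L(t)-t\,[L'(t)-a(t)].$$
The first line is (3). The second says that $w\le L/t-(1-c)L'$. Combining these with weights $1-c$ and $c$ gives (4).

For (5), let $\psi^\star$ be in the LC. Average $v(R)-\psi^\star(R)\le e^\star$ over a random set $R$ with inclusion rate $q$ on $S$ and $r$ elsewhere. Since $\psi^\star(N)=0$,
$$F(q,r)+(r-q)\psi^\star(S)\le e^\star .$$
Adding $r-q$ times the inequality $v(S)-\psi^\star(S)\le e^\star$ gives
$$F(q,r)+(r-q)v(S)\le(1+r-q)e^\star .$$
Because $F_{xy}\le0$,
$$F(q,r)=L(r)-\int_q^rF_x(t,r)\,dt\ge L(r)-\int_q^ra(t)\,dt .$$
Thus $L(r)+\int_q^r[v(S)-a(t)]\,dt\le(1+r-q)e^\star$, which is (5). ∎

### C.2 Every measure on the path is good

**Lemma 5.** *For $s\in[\frac16,1]$, the measure $\omega_s$ is $\frac s{1+s}$-good. Moreover, $\mu_s$ has mass at least $p$.*

*Proof.* Let $c=s/(1+s)$, $k=1/c$, $z=\zeta^s$ and $r=r_s=1-pz$. Then $k-1=1/s$ and $z^k=\zeta z$. By (3),
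$$\frac d{dt}\,\frac{L(t)}{(1-t)^k}\ge\frac{k\,w(t)}{(1-t)^k}.$$
Integrate over $[q,r]$ and multiply by $(1-c)(1-r)^k$:
$$(1-c)L(r)\ge(1-c)\zeta z\,L(q)+\int_q^r\frac1s\Big(\frac{1-r}{1-t}\Big)^kw(t)\,dt .$$
Substitute this into (5). The coefficient of $L(q)$ becomes $(s+\zeta z)/(1+s)$. By (4),
$$L(q)\ge\frac{q(1+s)}{s+\zeta}\,w(q).$$
Comparing with definition (1), we obtain
$$\int w\,d\mu_s\le(1+r-q)e^\star=(\rho-pz)\,e^\star .$$

The mass of $\mu_s$ is
$$M=p(1-z)+pz(1-\zeta)+q\,\frac{s+\zeta z}{s+\zeta}=1-q\,\frac{\zeta+sz}{s+\zeta}\ \ge\ p .$$
It remains to check that $\rho-pz\le\rho M$, that is, $1-M\le\zeta z$. Using $q=p\zeta$,
$$1-M\le\zeta z\iff p(\zeta+sz)\le z(s+\zeta)\iff 1/z\le s+\sqrt2 .$$
By convexity in $s\in[0,1]$, we have $1/z=(1+\sqrt2)^s\le1+\sqrt2\,s\le s+\sqrt2$. ∎

**Lemma 6.** *Every measure on $\Omega$ is $c$-good for some $c\in[0,1]$. In particular, $\delta_0$ is $0$-good and $\delta_1$ is $1$-good.*

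*Proof.* By (3) at $t=0$, the measure $\delta_0$ is $0$-good. Taking $r=q$ in (5) gives $L(q)\le e^\star$. Then (4) gives $w(q)\le(\sqrt2+2c)e^\star$. Since $\sqrt2+\frac27<\rho$, the measure $\delta_q$ is $c$-good for every $c\le\frac17$.

Next, if $\omega$ is $c$-good, then $\omega^*$ is $(1-c)$-good. To see this, consider $v^*(T)=v(N\setminus T)$. It is submodular, has the same $e^\star$, and has average marginal vector $-\beta(1-t)$ at rate $t$. Goodness of $\omega$ for $v^*$ and $N\setminus S$ reads
$$v(S)+\phi_{\omega^*}(N\setminus S)-c\,\phi_{\omega^*}(N)\le\rho e^\star,$$
which is the claim.

For fixed $c$, the $c$-good measures form a convex set. Together with Lemma 5, this covers $\delta_0\to\delta_q$ with $c=0$, then $\delta_q\to\omega_{1/6}$ with $c=\frac17$, and $\omega_1\to\omega_1^*$ with $c=\frac12$. Lemma 5 itself covers $\omega_{1/6}\rightsquigarrow\omega_1$. Reflection covers the rest. ∎

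### C.3 Parts (a) and (c)

**Lemma 7.** *If $v$ is submodular and $\|x_\omega-\phi_\omega\|_1\le\xi$ on $\Omega$, then Algorithm 1 returns $\psi$ with $e_v(\psi)\le\rho e^\star+\xi$.*

*Proof.* Let $x=x_\omega$ be the selected estimate. In step 1, take $c$ from Lemma 6. In step 2, take $c=0$ for $\delta_0$ and $c=1$ for $\delta_1$. In all three cases,
$$\psi(S)\ge x(S)-c\,[x(N)-v(N)].$$
Goodness then gives
$$v(S)-\psi(S)\le\rho e^\star+\langle\phi_\omega-x,\mathbf 1_S-c\mathbf 1\rangle\le\rho e^\star+\xi .\qquad∎$$

Part (a) is the case $\xi=0$, where step 1 applies by Section 3.

For part (c), the functions $(\mathbf 1[i\in R_t]-t)/\sqrt{t(1-t)}$ are orthonormal. The coefficient of $\hat v-v$ on the $i$th one is $\sqrt{t(1-t)}\,[\hat\beta_i(t)-\beta_i(t)]$. Bessel's inequality, with continuity at the endpoints, gives
$$\|\hat\beta(t)-\beta(t)\|_2\le\operatorname{err}_I(\hat v,v)\qquad(t\in I).\tag{6}$$
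Every measure on $\Omega$ is supported on $I_0$. Hence Lemma 7 applies with $\xi=\sqrt n\operatorname{err}_{I_0}(\hat v,v)$.

### C.4 Part (b)

**The estimator.** Each $\omega\in\Omega$ consists of atoms in $\{0,q,p,1\}$ and a density $f$ supported on $[q,p]$. The density in (1) is monotone on its support and at most $7$. By Lemma 5, $f$ is therefore at most $10$ and has total variation at most $20$ on $\mathbb R$.

Divide $[q,p]$ into $T$ equal cells with left endpoints $t_1,\dots,t_T$. Let $f_j$ be the integral of $f$ over cell $j$. Compute $\beta(0)=\nabla v(\emptyset)$ and $\beta(1)=\nabla v(N)$ exactly. Let $b_q$ and $b_p$ be averages of $T$ samples of $\nabla v(R_q)$ and $\nabla v(R_p)$. Let $G_j$ be one sample of $\nabla v(R_{t_j})$. All samples are independent. Set
$$x_\omega=\omega(\{0\})\beta(0)+\omega(\{1\})\beta(1)+\omega(\{q\})b_q+\omega(\{p\})b_p+\sum_{j=1}^Tf_jG_j .$$
This uses at most $(3T+2)(n+1)$ non-adaptive retrainings. Both ends of the path are exact, so step 1 applies.

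The weights sum to one. Subtracting an additive function from $v$ therefore leaves $x_\omega-\phi_\omega$ unchanged. For the analysis we subtract an LC vector, so that $v\le e^\star$ and $v(N)=0$.

The next lemma bounds the sum of the coordinatewise noise levels independently of $n$. Its two-copy argument is an elementary case of the boosting lemma of Goemans & Vondrák (2006), which Feldman & Vondrák (2016) applied to submodular marginals.

**Lemma 8.** *Let $\sigma_i=\sup_{t\in[q,p]}(\mathbb E\,\nabla_iv(R_t)^2)^{1/2}$. Then $\sum_i\sigma_i\le4e^\star/q\le14e^\star$.*

*Proof.* The function $h_i=(\nabla_iv)_+$ is nonnegative and nonincreasing. Let $R,R'$ be independent copies of $R_{q/2}$. Their union has inclusion rate at most $q$. So for $t\ge q$,
$$\mathbb E\,h_i(R_t)^2\le\mathbb E\,h_i(R\cup R')^2\le\mathbb E\,[h_i(R)h_i(R')]=(\mathbb E\,h_i(R))^2 .$$
Let $P=\{i\in R:h_i(R)>0\}$. Adding the members of $P$ one at a time and using submodularity gives $\sum_{i\in R}h_i(R)\le v(P)\le e^\star$. Since $h_i(R)$ is independent of the event $i\in R$, it follows that $\sum_i\mathbb E\,h_i(R)\le2e^\star/q$.

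The same argument for $S\mapsto v(N\setminus S)$ bounds the negative parts for $t\le p$. Add the two bounds. ∎

**Uniform error bound.** There are three sources of error.

First, $b_q$ and $b_p$ each have expected $\ell_1$ error at most $14e^\star/\sqrt T$.

Second, each $\beta_i(t)$ is nonincreasing and $f_j\le10\zeta/T$. By telescoping,
$$\Big\|\sum_jf_j\beta(t_j)-\int f(t)\beta(t)\,dt\Big\|_1\le\frac{10\zeta}T\sum_i[\beta_i(q)-\beta_i(p)]\le\frac{280\zeta e^\star}T .$$

Third, let $Z_j=G_j-\beta(t_j)$ and $f_{T+1}=0$. The variation bound gives $\sum_j|f_j-f_{j+1}|\le20\zeta/T$. By summation by parts and Doob's $L^2$ inequality,
$$\mathbb E\sup_\omega\Big\|\sum_jf_jZ_j\Big\|_1\le\frac{20\zeta}T\sum_i\mathbb E\max_{j\le T}\Big|\sum_{l\le j}Z_{l,i}\Big|\le\frac{40\zeta}{\sqrt T}\sum_i\sigma_i .$$

Together these give
$$\mathbb E\sup_{\omega\in\Omega}\|x_\omega-\phi_\omega\|_1\le400\,e^\star/\sqrt T .$$

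**Finding the root.** Replace the two wavy parts of $\Omega$ by linear interpolation on a grid of mesh at most $1/T$ in $s$. Step 1 then amounts to solving $O(T)$ linear equations in one variable. The map $s\mapsto\omega_s$ is Lipschitz in total variation, and $\|\beta(t)\|_1\le14e^\star$ on $[q,p]$. So this replacement adds only $O(e^\star/T)$ to the estimation error.

Take $T=\lceil C/\varepsilon^2\rceil$ for a large absolute constant $C$. By Markov's inequality, the total error is at most $\varepsilon e^\star$ with probability at least $0.99$. Lemma 7 completes the proof. ∎

## Appendix D. Proof of Theorem 3

The proof combines a separation argument of the kind used in optimal recovery (see Donoho, 1994) with a hidden partition. If no choice of weights works, then a mixture of instances defeats all weights at once. Regrouping turns that mixture into a larger instance that defeats every procedure.

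The case $n=1$ is trivial. Fix $n\ge2$ and a curve $\hat L$. Let $\mathcal Z$ be the set of triples $z=(v,\hat v,S)$ such that:

- $v\in\mathcal C_n$ and $\emptyset\ne S\subsetneq N$;
- $\hat v$ is a model of $v$ with learning curve $\hat L$;
- $\operatorname{err}_I(\hat v,v)<\kappa/\sqrt n$.

We may assume that $\mathcal Z$ is nonempty. For $z\in\mathcal Z$, put
$$c_z=\frac{|S|}n,\qquad D_z(t)=\hat\beta(t)(S)-c_z\hat L'(t),\qquad \Gamma_z=v(S)-c_z\hat L(1)-\lambda e^\star(v).$$
Each $D_z$ is a polynomial of degree less than $n$. Rule (2) pays $\psi(S)=c_z\hat L(1)+\int D_z\,d\Lambda$. The coalitions $\emptyset$ and $N$ have zero excess. It therefore suffices to find $\Lambda$ with
$$\Gamma_z\le\alpha+\int D_z\,d\Lambda\qquad\text{for all }z\in\mathcal Z.\tag{7}$$

**Lemma 9.** *If a finitely supported distribution on $\mathcal Z$ has $\mathbb E_zD_z\equiv0$, then $\mathbb E_z\Gamma_z\le\alpha$.*

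*Proof.* Let $c=\mathbb E_zc_z\in(0,1)$, and define the polynomial
$$F(x,y)=\mathbb E_z\,V(x\mathbf 1_S+y\mathbf 1_{N\setminus S}).$$

*A larger instance.* For large $n'$, partition $[n']$ into $A$ and $B$ with $|A|=\lfloor cn'\rfloor=:c'n'$. For $T\subseteq[n']$, let $x=|T\cap A|/|A|$, $y=|T\cap B|/|B|$ and $\tau=|T|/n'$. Define
$$v_A(T)=F(x,y),\qquad \hat v_0(T)=F(\tau,\tau).$$
Draw $z$, and let $\pi$ send each player independently to a uniform element of $A$ if the player is in $S$, and of $B$ otherwise. Then $v_A=\mathbb E\,v^\pi$, so $v_A\in\mathcal C_{n'}$. Summing payments within each group shows that $e^\star(v^\pi)\le e^\star(v)$. Since $e^\star$ is convex,
$$e^\star(v_A)\le\mathbb E_z\,e^\star(v).\tag{8}$$

*The symmetric model is accurate.* Let
$$K(t)=(1-c)F_x(t,t)-cF_y(t,t)=\mathbb E_z\langle\beta(t),\mathbf 1_S-c\mathbf 1\rangle .$$
All the models have the same curve, so
$$\mathbb E_z\langle\hat\beta(t),\mathbf 1_S-c\mathbf 1\rangle=\mathbb E_zD_z(t)=0 .$$
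Let $\kappa_0<\kappa$ be the largest value of $\sqrt n\operatorname{err}_I(\hat v,v)$ on the support. Note that $\mathbb E_z\|\mathbf 1_S-c\mathbf 1\|_2^2=nc(1-c)$. By (6) and Cauchy–Schwarz, for $t\in I$,
$$|K(t)|=\big|\mathbb E_z\langle\beta(t)-\hat\beta(t),\mathbf 1_S-c\mathbf 1\rangle\big|\le\kappa_0\sqrt{c(1-c)} .\tag{9}$$

We have $x-\tau=(1-c')(x-y)$ and $y-\tau=-c'(x-y)$. Taylor expansion at $(t,t)$ therefore gives
$$v_A(T)-\hat v_0(T)=\big[K(t)+O(1/n')\big](x-y)+O\big((x-t)^2+(y-t)^2\big).$$
Here and below, the implied constants depend only on $F$ and $c$. When $T$ is sampled at rate $t$, the variables $x$ and $y$ are independent binomial proportions. Hence
$$\mathbb E(x-y)^2=\frac{t(1-t)}{c'(1-c')n'},\qquad \mathbb E\big[(x-t)^4+(y-t)^4\big]=O\Big(\frac{t(1-t)}{n'^2}\Big).$$
By Minkowski's inequality,
$$\left(\frac{\mathbb E\,[v_A(T)-\hat v_0(T)]^2}{t(1-t)}\right)^{1/2}\le\frac{|K(t)|}{\sqrt{c(1-c)n'}}+O(1/n').$$
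This holds uniformly on $(0,1)$, and at the endpoints by continuity. By (9), for large $n'$ and every $A$,
$$\operatorname{err}_I(\hat v_0,v_A)\le\frac{\kappa_0}{\sqrt{n'}}+O(1/n')<\frac\kappa{\sqrt{n'}} .$$

*Applying the procedure.* Run the assumed procedure on $\hat v_0$, which does not depend on $A$. Choose $A$ uniformly at random. Every efficient output has $\mathbb E_A\psi(A)=c'\hat L(1)$, while $v_A(A)=F(1,0)=\mathbb E_zv(S)$. The guarantee of the procedure and (8) give
$$\mathbb E_zv(S)-c'\hat L(1)\le\lambda\,\mathbb E_ze^\star(v)+\alpha .$$
Letting $n'\to\infty$ proves the lemma. ∎

We now return to the theorem. Let $P$ be the convex hull of $\{D_z:z\in\mathcal Z\}$. Replacing $S$ by its complement negates $D_z$. Thus $P=-P$, and $0$ lies in the relative interior of $P$. For $D\in P$, define
$$H(D)=\sup\{\mathbb E_z\Gamma_z:\ \mathbb E_zD_z=D\},$$
where the supremum is over finitely supported distributions on $\mathcal Z$.

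The function $H$ is concave and never equals $-\infty$. Lemma 9 gives $H(0)\le\alpha$. Since $H(D)+H(-D)\le2H(0)$, it is finite on $P$. A finite concave function on a finite-dimensional convex set has a supergradient at every relative interior point. So there is a linear functional $\ell$ with
$$\Gamma_z\le H(D_z)\le\alpha+\ell(D_z)\qquad\text{for all }z\in\mathcal Z .$$
By Lagrange interpolation, $\ell$ is integration against a signed measure $\Lambda$ supported on $n$ points of $[0,1]$. This proves (7). The construction used only $n$ and $\hat L$, so the resulting procedure is curve-weighted. ∎
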